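\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bw}{\mathbf w}\newcommand{\bW}{\mathbf W}
\newcommand{\bx}{\mathbf x}\newcommand{\bv}{\mathbf v}
\newcommand{\bu}{\mathbf u}\newcommand{\bU}{\mathbf U}
\newcommand{\bb}{\mathbf b}\newcommand{\bg}{\mathbf g}
\newcommand{\bN}{\mathbf N}\newcommand{\bG}{\mathbf G}
\newcommand{\bmu}{\bm\mu}\newcommand{\bxi}{\bm\xi}
\newcommand{\cD}{\mathcal D}\newcommand{\err}{\mathcal R_{\mathcal D}}
\newcommand{\PP}{\mathbb P}\newcommand{\RR}{\mathbb R}
\newcommand{\snr}{\mathrm{SNR}}

\title{Generalization Through Privacy Noise: Separating DP-GD from Tuned Noiseless Gradient Methods in Two-Layer CNNs}
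\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private gradient descent (DP-GD) is expected to be less accurate than gradient descent (GD). Shi, Wang, Zhang and Cao recently gave a task on which it is more accurate, but their GD baseline has a restricted initialization and step size. We show that one retuned GD step removes that advantage, and then prove that there is an advantage which no tuning removes. We construct a classification task for two-layer max-pooling convolutional networks on which a constant number of DP-GD steps give vanishing test error, with worst-case $(\epsilon,\delta)$-privacy and $\epsilon\to0$. On the same task, every zero-respecting optimizer has test error at least $1/2-o(1)$. This class includes GD, SGD, momentum, Adam, sharpness-aware minimization and label noise GD. The lower bound holds for every loss, initialization scale, step size schedule, stopping time and sample size, and for widths up to exponential in the number of patches. GD nevertheless fits the training set at every step size. We also determine how much noise is needed, up to a constant factor. With $n$ examples, DP-GD is no better than chance for $\epsilon\ge C\log n$ and nearly perfect for $\mathrm{polylog}(n)/n\le\epsilon\le(\log n)/C$. The noise starts to help at the scale where it starts to hide individual examples.
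\end{abstract}

\section{Introduction}
Neural networks can memorize individual training examples. This exposes personal data, and it can also harm accuracy on new data. \textit{Differential privacy} (DP) \citep{dwork2006} addresses the first problem by limiting the effect of each example on the trained model. The standard private training method, DP-GD, clips each example's gradient and adds Gaussian noise to the average \citep{abadi2016}. Most analyses treat this noise as a cost. Since it also interferes with memorization, one may ask whether it can be a benefit.

\citet{shi2025} gave a theorem of this kind. For a two-layer convolutional neural network (CNN) and a signal-noise data model, they showed that GD memorizes the noise and has constant test error, while DP-GD has test error at most $0.01$. Their lower bound for GD assumes a small initialization and a small step size, and these restrictions matter. We show that, throughout the regime in which they analyze DP-GD, one large GD step from a suitable initialization has test error below $e^{-n}$, where $n$ is the sample size (Proposition~\ref{prop:shi}). Their result also leaves open whether the useful amount of noise is related to the amount that privacy requires. This leads to the following question:
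\begin{center}
\textit{Can DP-GD generalize on a task where noiseless gradient training fails however it is tuned,\\ and can the noise needed for accuracy be the noise needed for privacy?}
\end{center}

We answer both parts positively, with one task and a two-layer CNN with max-pooling. Our contributions are as follows.
\begin{itemize}
\item We prove that no zero-respecting training method does noticeably better than random guessing (Theorem~\ref{thm:gd}). The bound holds on one event that depends only on the direction of the Gaussian initialization. It therefore survives tuning on the test distribution and unlimited data and time. It also allows exponentially many filters or restarts. Plain GD still reaches arbitrarily small training loss.
\item We prove that clipped DP-GD has vanishing test error after a constant number of iterations, even with one filter per class (Theorem~\ref{thm:dp}). The required sample size depends only logarithmically on the dimension. The privacy guarantee holds for all neighboring datasets, whereas the sensitivity bound of \citet{shi2025} holds with high probability over the data.
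\item We prove that smaller noise does not help (Theorem~\ref{thm:small}). Together, the results locate a transition at $\epsilon=\Theta(\log n)$, with the accurate models on the more private side (Corollary~\ref{cor:phase}).
\end{itemize}

\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The letter $C$ denotes a sufficiently large absolute constant, and $\tilde O(\cdot)$ hides logarithmic factors. Throughout, $0<\delta\le1/10$.

\section{Related Work}
\noindent\textbf{Feature learning in two-layer CNNs.} Our data follow the patch models of \citet{allenzhu2023}, \citet{cao2022} and \citet{kou2023}, in which signal learning competes with noise memorization. In such models, momentum \citep{jelassi2022}, sharpness-aware minimization \citep{chen2023} and label noise \citep{huang2025} improve on gradient descent within prescribed ranges of hyperparameters. Our lower bound covers all three. \citet{brutzkus2021} analyzed max-pooling on orthogonal patterns and showed that polynomial width supplies lucky filters that detect the signal. We use their setting of orthogonal patterns, but arrange for lucky filters to be exponentially rare.

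\smallskip
\noindent\textbf{Noise in nonconvex training.} It is well known that injected noise can move an optimizer out of a bad region. \citet{wang2019} perturbed ReLU activation patterns for this purpose. \citet{zhou2019} proved that perturbed GD escapes a spurious minimum of a two-layer CNN. Unperturbed GD avoids that minimum with constant probability, so a few restarts also suffice \citep{du2018}. The idea that privacy noise lifts a signal out of a region with negligible gradient is due to \citet{shi2025}, and the first stage of our DP-GD analysis uses it. We adapt the notion of a zero-respecting algorithm from \citet{carmon2020}.

\smallskip
\noindent\textbf{Differential privacy.} Privacy bounds the gap between training and test error \citep{dwork2015}, which by itself makes neither error small. From the feature learning perspective, \citet{ding2025} found that private training needs a stronger signal, and \citet{xu2026} studied its harm to fairness and robustness. \citet{boudou2026} found a non-monotone effect of local privacy on stability in Byzantine-robust distributed learning. To our knowledge, no earlier result separates DP-GD from all tunings of noiseless gradient training of the same network.

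\section{Problem Setting}
Each class has $K$ \textit{parts} and one \textit{whole}, which is a faint combination of those parts and one further direction. A few examples show a single part. The rest show the whole among clutter made from the parts of both classes.

\begin{definition}\label{def:data}
Let $K\ge256$, $d\ge4K+4$ and $\alpha\in(0,1/2]$. Let $\bv_{j,k}$, for $j\in\{\pm1\}$ and $0\le k\le K$, be distinct standard basis vectors of $\RR^d$. The parts of class $j$ are $\bv_{j,1},\dots,\bv_{j,K}$, and its whole is
\[
\bmu_j=\frac{5}{4K}\sum_{k=1}^K\bv_{j,k}+\frac4{\sqrt K}\,\bv_{j,0}.
\]
An example $(\bx,y)\sim\cD$ is generated by the following independent choices.
\begin{enumerate}
\item The label $y$ is uniform on $\{\pm1\}$. The noise vector $\bxi$ is uniform on the other $d-2K-2$ standard basis vectors.
\item With probability $\alpha$, $\bx$ is a \emph{part example}. Its patches are $\bxi$, $-\bxi$ and the signal $\bv_{y,k}$, with $k$ uniform on $[K]$.
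\item Otherwise $\bx$ is a \emph{whole example}. Its patches are $\bxi$, $-\bxi$, the signal $\bmu_y$, and the $4K$ clutter patches $\bv_{j,k}\pm\bxi/2$ for $j\in\{\pm1\}$, $k\in[K]$.
\item The patches $\bx^{(p)}$ are padded with zero patches to $4K+3$ in total and put in random order.
\end{enumerate}
\end{definition}
Every patch has $\ell_1$ norm at most $3/2$ and squared $\ell_2$ norm at most $5/4$.

\smallskip
\noindent\textbf{Two-layer CNNs.} We use $m$ filters per class, ReLU activation and max-pooling:
\[
f(\bW,\bx)=\frac1m\sum_{j\in\{\pm1\}}\sum_{r=1}^m j\,h(\bw_{j,r},\bx)_+,\qquad h(\bw,\bx)=\max_p\ip{\bw}{\bx^{(p)}}.
\]
We call $\ip{\bw}{\bx^{(p)}}$ the \textit{response} to a patch, and say that $\bw$ \textit{selects} each patch attaining the maximum. As usual, $\nabla_{\bw_{j,r}}f$ is $j/m$ times the first selected patch if $h>0$, and zero otherwise. The test error is $\err(\bW)=\PP_{\cD}(yf(\bW,\bx)\le0)$.

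\smallskip
\noindent\textbf{Training algorithms.} Let $S=\{(\bx_i,y_i)\}_{i=1}^n$ be an i.i.d.\ sample, $\ell(z)=\log(1+e^{-z})$, and $L_S(\bW)=\frac1n\sum_i\ell(y_if(\bW,\bx_i))$. All methods start from $\bW^{(0)}=\sigma_0\bG$, where $\sigma_0>0$ and $\bG$ has independent standard Gaussian entries. DP-GD is the iteration
\begin{equation}\label{eq:dpgd}
\bW^{(t+1)}=\bW^{(t)}-\eta\Big(\frac1n\sum_{i=1}^n\mathrm{clip}_\Gamma\big[\nabla_{\bW}\ell(y_if(\bW^{(t)},\bx_i))\big]+\bb^{(t)}\Big),
\end{equation}
where the $\bb^{(t)}\sim\mathcal N(0,\sigma_b^2\mathbf I)$ are independent and $\mathrm{clip}_\Gamma[\bg]=\bg\min\{1,\Gamma/\|\bg\|_F\}$. We fix $\Gamma=2/\sqrt m$. On the support of $\cD$ we have $\|\nabla f\|_F^2\le5/(2m)<\Gamma^2$. Thus clipping changes nothing on such data and serves only to make privacy hold in the worst case. GD is the case $\sigma_b=0$.

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\PP(\mathcal A(S)\in E)\le e^\epsilon\PP(\mathcal A(S')\in E)+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one example. We compare DP-GD with the following class of methods.

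\begin{definition}\label{def:zr}
A run $\bW^{(0)},\bW^{(1)},\dots$ is \emph{zero-respecting} if, for each filter $\bw$ and each $t$, there is $\lambda_t>0$ with the following property. Every nonzero coordinate of $\bw^{(t)}-\lambda_t\bw^{(0)}$ is nonzero in some patch that one of $\bw^{(0)},\dots,\bw^{(t-1)}$ selects on some input in the support of $\cD$.
\end{definition}

If a loss depends on the filters through the pooled features $h(\bw_{j,r},\bx)$, its gradient in each filter is a linear combination of patches that the filter selects. So GD, mini-batch SGD, momentum, sign descent and Adam are zero-respecting, for any such loss and any step sizes. They remain so with clipping, label noise, weight averaging, or decoupled weight decay with a positive shrinkage factor. Sharpness-aware minimization is covered by listing its perturbed points in the run. The layers above the pooling may be arbitrary and may be trained.

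\section{Main Results}
We first treat noiseless training, then DP-GD, and then the transition between them. The last subsection returns to the task of \citet{shi2025}.

\subsection{Noise Memorization of Noiseless Training}

\begin{theorem}\label{thm:gd}
Suppose that $K\ge C\log(m/\delta)$.
\begin{enumerate}
\item With probability at least $1-\delta$ over $\bG$, the following holds for all $\sigma_0>0$, all zero-respecting runs and all $t\ge0$. Every classifier that depends on $\bx$ only through the features $h(\bw_{j,r}^{(t)},\bx)$ has test error at least $(1-\alpha)/2$. In particular, $\err(\bW^{(t)})\ge(1-\alpha)/2$.
\item If also $d\ge n^2/\delta$, then with probability at least $1-2\delta$, GD satisfies $\frac1T\sum_{t<T}L_S(\bW^{(t)})\to0$ as $T\to\infty$, for all $\sigma_0>0$ and $\eta>0$.
\end{enumerate}
\end{theorem}

The first statement places no restriction on $n$ and allows $m$ up to $\delta e^{K/C}$. Independent restarts count as additional filters. The second statement shows that, in high dimension, the failure of GD is a gap between training and test performance.

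\smallskip
\noindent\textbf{Overview of proof technique.} Call a part \textit{inactive} for a filter if its initial response is negative. A patch containing an inactive part loses to $\bxi$ or $-\bxi$, so that coordinate never receives a gradient. About half of the parts are inactive. Apart from a small term, the response to $\bmu_j$ is $5/4$ times the \emph{average} response to its parts, while the clutter attains the \emph{largest} response to a part. If more than a fifth of the parts have negative responses, the clutter wins whatever the other weights are. The pooled features of a whole example then carry no information about its label.

\subsection{Signal Learning of DP-GD}
The number of iterations is an absolute constant $T_0$, defined in Appendix~\ref{app:dp}. The constant $C$ is chosen after $T_0$.

\begin{condition}\label{cond}
With $\Lambda=\log(md/\delta)$, suppose that:
\begin{enumerate}
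\item The number of parts satisfies $K\ge C\log(m/\delta)$.
\item The sample size and dimension satisfy $n\ge CK^2\Lambda/\alpha^2$ and $d\ge n^2/\delta$.
\item The step size and initialization satisfy $\eta\le m\alpha/(CK)$ and $\sigma_0=\eta\sigma_b$.
\item The injected noise satisfies $\dfrac{2T_0}{nm\sqrt{\log n}}\le\sigma_b\le\dfrac{\alpha}{CmK\sqrt\Lambda}$.
\end{enumerate}
\end{condition}

The lower bound on $\sigma_b$ lets the injected noise compete with the gradient of one example. The upper bound keeps it below the combined gradient of the examples that share a part.

\begin{theorem}\label{thm:dp}
For any $\sigma_b>0$, DP-GD with $T_0$ iterations is $(\epsilon,\delta)$-DP, where
\begin{equation}\label{eq:eps}
\epsilon=\rho+2\sqrt{\rho\log(1/\delta)},\qquad\rho=\frac{8T_0}{mn^2\sigma_b^2}.
\end{equation}
Under Condition~\ref{cond}, with probability at least $1-6\delta$, it satisfies $\err(\bW^{(T_0)})\le2T_0\alpha/K$.
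\end{theorem}

For a target $\epsilon\le1$, one may take $\sigma_b=8\sqrt{T_0\log(1/\delta)}/(n\epsilon\sqrt m)$. In dimension $d\ge n^2/\delta$, it then suffices to have
\[
n=\tilde O\Big(\frac{K^2}{\alpha^2}+\frac{K\sqrt m}{\alpha\epsilon}\Big)
\]
examples. By Theorem~\ref{thm:gd}, no sample size suffices for a zero-respecting method.

\smallskip
\noindent\textbf{Overview of proof technique.} We split each filter into a Gaussian random walk and its accumulated gradients, and argue in two stages.

\noindent\textbf{Stage 1.} Within a constant number of steps, the random walk gives $99\%$ of a class's parts a positive response at some time. At that time, some examples of the part have a noise vector that is not yet memorized, so they select the part. Their combined gradient lifts it above every noise vector, and all its examples select it from then on.

\noindent\textbf{Stage 2.} Nearly all parts now grow at the same rate. Hence $5/4$ times their average overtakes their maximum, and the filter selects the whole. The whole examples then raise the response to the whole much faster than the response to any clutter patch.

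\subsection{The Noise Level at Which Generalization Begins}
Theorem~\ref{thm:gd} relies on certain gradients being exactly zero, so one might expect any perturbation to break it. Memorization prevents this. Consider the iteration
\begin{equation}\label{eq:general}
\bW^{(t+1)}=\bW^{(t)}+\eta_t\Big(\frac1n\sum_{i=1}^na_i^{(t)}y_i\nabla f(\bW^{(t)},\bx_i)-\bb^{(t)}\Big),
\end{equation}
where $\sigma_0>0$ and $\eta_t>0$ are deterministic and the weights $a_i^{(t)}\ge0$ may be chosen adaptively.

\begin{theorem}\label{thm:small}
Let $a>0$, $T\ge1$ and $B=\sqrt{2\log(4m(n+2K)T/\delta)}$. Suppose that $K\ge C\log(mT/\delta)$, $d\ge n^2/\delta$ and $\sigma_b\le a/(6nmB)$. With probability at least $1-3\delta$, every run of \eqref{eq:general} such that
\begin{equation}\label{eq:weights}
\sum_{s<t}\eta_sa_i^{(s)}\ge a\sum_{s<t}\eta_s\qquad\text{for all }i\in[n],\ t\le T
\end{equation}
has $\err(\bW^{(t)})\ge(1-\alpha)/2$ for all $t\le T$.
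\end{theorem}

For DP-GD, $a_i^{(t)}=|\ell'(y_if(\bW^{(t)},\bx_i))|$. If the initial training margins are at most $1$, the first step alone gives \eqref{eq:weights} with $a=1/(4T)$, for every $\eta$. If each example's gradient is instead normalized to norm $\Gamma$, as in \citet{bu2023}, then \eqref{eq:weights} holds with $a=1$ for every initialization scale and schedule.

When $T=T_0$, $a$ is constant and $m,K,1/\delta$ are polynomial in $n$, Theorems~\ref{thm:dp} and~\ref{thm:small} meet at $\sigma_b=\Theta(1/(nm\sqrt{\log n}))$. One example contributes order $1/(nm)$ to the gradient of a filter, so this threshold has a direct meaning for privacy.

\begin{corollary}\label{cor:phase}
Let $n$ be sufficiently large, and set $m=1$, $K=\lceil\log^2n\rceil$, $\alpha=1/\log n$, $d=n^4$ and $\delta=n^{-2}$. Run DP-GD for $T_0$ iterations with $\eta=\alpha/(CK)$ and $\sigma_0=\eta\sigma_b$, and let $\epsilon$ be given by \eqref{eq:eps}. There is an absolute constant $C_1$ such that:
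\begin{enumerate}
\item If $C_1(\log n)^4/n\le\epsilon\le(\log n)/C_1$, the test error is at most $C_1/\log^3n$ with probability at least $1-6\delta$.
\item If $\epsilon\ge C_1\log n$, the test error is at least $\frac12-\frac1{2\log n}$ with probability at least $1-4\delta$. In this case, releasing $\bW^{(T_0)}$ is not $(\log n,\delta)$-DP.
\end{enumerate}
\end{corollary}

On this same task, Theorem~\ref{thm:gd} applies to all widths up to $n^{\Omega(\log n)}$.

\smallskip
\noindent\textbf{Overview of proof technique.} An example that does not select its signal increases the response to its own noise vector. Below the threshold, this increase outpaces the random walk of every inactive part. The inactive parts are therefore never learned, and the argument for Theorem~\ref{thm:gd} applies again. The same memorized coordinate reveals that the example was in the training set.

\subsection{Tuned GD on the Task of Shi et al.}
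In \citet{shi2025}, an input has two patches, $y\bmu$ and $\bxi\sim\mathcal N(0,\sigma_p^2(\mathbf I-\bmu\bmu^\top/\|\bmu\|_2^2))$, and $\snr=\|\bmu\|_2/(\sigma_p\sqrt d)$. The network is $\frac1m\sum_{j,r}j[\sigma(\ip{\bw_{j,r}}{y\bmu})+\sigma(\ip{\bw_{j,r}}{\bxi})]$. Here $\sigma$ is the Huberized ReLU, with $\sigma(0)=0$ and $\sigma'(z)=\min\{1,(z_+/\kappa)^{q-1}\}$ for some $q\ge3$. Their Condition~2, under which they analyze DP-GD, implies the hypotheses below.

\begin{proposition}\label{prop:shi}
In that model, suppose that $\kappa\max\{1,\snr^{-1}\}\le1/(\sqrt Cm)$, $\snr^{-1}\le\sqrt n/C$, $d\ge Cm^4n^2$, $n\ge C\log(m/\delta)$ and $m\ge C\log(n/\delta)$. Let $\sigma_0=\kappa/\|\bmu\|_2$. With probability at least $1-4\delta$, one GD step with any sufficiently large step size gives test error below $e^{-n}$.
\end{proposition}

This run lies outside the hyperparameter range of their lower bound for GD, so it does not contradict that bound.

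\section{Conclusion and Future Work}
We have shown that the noise of DP-GD can give a two-layer CNN an advantage that zero-respecting training cannot recover through tuning, more data or subexponential width. On our task, the advantage appears at the noise level where individual examples begin to be hidden.

This is an existence result. The task is designed for the purpose, the constants are large, and the proofs use hard max-pooling, orthogonal patterns and a centered initialization. The lower bounds concern the stated classes of optimizers. They do not cover methods that alter the inputs, reinitialize weights, or mix coordinates or filters through a preconditioner. It remains open whether a separation against all tunings of GD holds with average pooling or for fully connected networks.

\appendix
\section{Preliminary Lemmas}
There are at least $d/2$ possible noise vectors. If $d\ge n^2/\delta$, a union bound over pairs shows that $\bxi_1,\dots,\bxi_n$ are distinct with probability at least $1-\delta$.

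Call a filter \textit{blind} if it does not select the signal patch on any whole example in the support of $\cD$.

\begin{lemma}\label{lem:blind}
If all filters are blind, every classifier based on their pooled features has test error at least $(1-\alpha)/2$.
\end{lemma}
\begin{proof}
On a whole example, a blind filter has
\[
h(\bw,\bx)=\max\Big\{|\ip{\bw}{\bxi}|,\ \max_{j,\,k\ge1}\ip{\bw}{\bv_{j,k}}+\tfrac12|\ip{\bw}{\bxi}|\Big\}.
\]
This is a function of $\bxi$, which is independent of $y$. Whole examples have probability $1-\alpha$.
\end{proof}

\begin{lemma}\label{lem:gate}
Let $\mathbf X,\mathbf Y\in\RR^d$ have i.i.d.\ coordinate pairs that are jointly Gaussian and centered, with positive variances and nonnegative covariance. With probability at least $1-4e^{-K/51200}$, every $\bw$ with the following property is blind: $\ip{\bw}{\bv}\le\ip{\mathbf Y}{\bv}$ for $\bv=\bv_{\pm1,0}$ and for every part $\bv$ with $\ip{\mathbf X}{\bv}<0$.
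\end{lemma}
\begin{proof}
Let $s^2$ be the variance of $Y_1$, and fix $j$. By Slepian's inequality,
\[
\PP(X_1<0,\ Y_1\le-s/10)\ge\tfrac12\PP(Y_1\le-s/10)>0.23.
\]
By Hoeffding's inequality, this event occurs in at least $K/5$ of the parts of class $j$, except with probability $e^{-0.0018K}$. Also, $\ip{\mathbf Y}{\bv_{j,0}}<s\sqrt K/160$ except with probability $e^{-K/51200}$. Suppose both statements hold for both classes. With $M=\max_{k\ge1}\ip{\bw}{\bv_{j,k}}_+$, we obtain
\[
\ip{\bw}{\bmu_j}<\frac5{4K}\Big(\frac{4K}5M-\frac K5\cdot\frac s{10}\Big)+\frac4{\sqrt K}\cdot\frac{s\sqrt K}{160}=M.
\]
On any whole example, one of $\pm\bxi$ has nonnegative response, and one of $\bv_{j,k}\pm\bxi/2$ has response at least $\ip{\bw}{\bv_{j,k}}$. So some patch has response at least $M$, and $\bmu_j$ is not selected.
\end{proof}

\section{Noise Memorization of Noiseless Training}
\begin{proof}[Proof of Theorem~\ref{thm:gd}, statement 1]
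Apply Lemma~\ref{lem:gate} with $\mathbf X=\mathbf Y=\bG_{j,r}$ to each of the $2m$ filters. All its conclusions hold with probability at least $1-\delta$.

Fix a filter $\bw$. Let $Z$ consist of $\bv_{\pm1,0}$ and the inactive parts of $\bw$. We show by induction that $\bw^{(t)}$ never selects a patch with a nonzero coordinate in $Z$. If this holds before time $t$, then Definition~\ref{def:zr} gives $\bw^{(t)}=\lambda_t\bw^{(0)}$ on $Z$. Lemma~\ref{lem:gate}, applied to $\bw^{(t)}/(\lambda_t\sigma_0)$, shows that $\bw^{(t)}$ is blind. For an inactive part $\bv$ we have $\ip{\bw^{(t)}}{\bv}<0$. The patches $\bv$ and $\bv\pm\bxi/2$ then have response strictly below $|\ip{\bw^{(t)}}{\bxi}|$ and are not selected. This completes the induction, and Lemma~\ref{lem:blind} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}, statement 2]
Assume the event above and that the $\bxi_i$ are distinct. Almost surely $s_{r,i}=\mathrm{sign}\ip{\bG_{y_i,r}}{\bxi_i}\ne0$. GD is zero-respecting, so no filter selects a whole. While $s_{r,i}\ip{\bw_{y_i,r}^{(t)}}{\bxi_i}>0$, this filter selects on $\bx_i$ one of the following: the signal of a part example, the patch $s_{r,i}\bxi_i$, or a clutter patch $\bv+s_{r,i}\bxi_i/2$. Only example $i$ changes the coordinate $\bxi_i$. Hence $s_{r,i}\ip{\bw_{y_i,r}^{(t)}}{\bxi_i}$ is nondecreasing and stays positive.

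Define $\bU_{j,r}=\sum_{k=1}^K\bv_{j,k}+4\sum_{i:y_i=j}s_{r,i}\bxi_i$, and consider the inner product of $\bU_{j,r}$ with the patch that $\bw_{j,r}^{(t)}$ selects on $\bx_i$. On a part example it is at least $1$ for $j=y_i$ and equals $0$ for $j=-y_i$. On a whole example it is at least $2$ for $j=y_i$ and lies in $\{0,1\}$ for $j=-y_i$. Thus $y_i\ip{\nabla f(\bW^{(t)},\bx_i)}{\bU}\ge1$ for all $i$ and $t$.

We finish with the comparator argument of \citet{wu2024}. Write $\nabla_t=\nabla L_S(\bW^{(t)})$ and $g_t=\frac1n\sum_i|\ell'(y_if(\bW^{(t)},\bx_i))|\le1$. Then $\|\nabla_t\|_F\le\Gamma g_t$ and $\ip{\nabla_t}{\bU}\le-g_t$. Since $f=\ip{\nabla f}{\bW}$ and $\ell$ is convex and decreasing, every $\tau\ge0$ satisfies $\ip{\nabla_t}{\bW^{(t)}-\tau\bU}\ge L_S(\bW^{(t)})-\ell(\tau)$. For $\bW^*=(\tau+\eta\Gamma^2/2)\bU$, expanding the square gives
\[
\|\bW^{(t+1)}-\bW^*\|_F^2\le\|\bW^{(t)}-\bW^*\|_F^2-2\eta\big(L_S(\bW^{(t)})-\ell(\tau)\big)-\eta^2\Gamma^2(g_t-g_t^2).
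\]
Summing with $\tau=\log T$, we get
\[
\frac1T\sum_{t<T}L_S(\bW^{(t)})\le\frac1T+\frac{\|\bW^{(0)}-\bW^*\|_F^2}{2\eta T}\longrightarrow0.\qedhere
\]
\end{proof}

\section{Signal Learning of DP-GD}\label{app:dp}
A standard Gaussian random walk is almost surely unbounded above. Fix an integer $t_1\ge1$ such that it reaches $[2,\infty)$ within $t_1+1$ steps with probability at least $0.995$, and set $T_0=20(t_1+1)$. In this appendix $T=T_0$. Condition~\ref{cond} is assumed except in the privacy proof.

\subsection{Decomposition and Concentration}
Set $\omega=\alpha/(2K)\le1/(4K)$ and $\nu=2m\sigma_b$. For a filter of class $j$, let $\bu^{(t)}=2m\bw^{(t)}/\eta$. Given the past, $\bu^{(t)}$ has a density. So almost surely it selects a unique patch $\mathbf z_i^{(t)}$ on $\bx_i$, with positive response. The update \eqref{eq:dpgd} becomes
\begin{equation}\label{eq:decomp}
\bu^{(t)}=\bN^{(t)}+\frac1n\sum_{s<t}\sum_{i=1}^n\beta_i^{(s)}jy_i\mathbf z_i^{(s)},\qquad\bN^{(t)}=\nu\sum_{s=0}^t\bg^{(s)}.
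\end{equation}
Here the $\bg^{(s)}$ are independent standard Gaussian vectors and $\beta_i^{(s)}=2|\ell'(y_if(\bW^{(s)},\bx_i))|\in(0,2)$. Define
\[
\zeta=\nu\sqrt{2(T+1)\log\frac{4md(T+1)}\delta}+\frac{2T}n,\qquad
p_0=\sqrt{\frac2\pi}\exp\Big(-\frac12\Big(\sqrt T+1+\frac{2T}{n\nu}\Big)^2\Big).
\]

\begin{lemma}\label{lem:scales}
We have $p_0n\omega\ge32\log(8mKT/\delta)$ and $\zeta\le p_0\omega/30\le0.001\omega$.
\end{lemma}
\begin{proof}
Let $c_T,C_T$ denote positive constants depending only on $T$. We have $p_0\ge c_T\exp(-(2T/(n\nu))^2)$ and $\zeta\le C_T(\nu+1/n)\sqrt\Lambda$. The lower bound on $\sigma_b$ gives $p_0\ge c_Tn^{-1/4}$. The lower bound on $n$ gives $n\omega\ge\sqrt{Cn\Lambda}/2$ and $n\ge K^2$. Therefore
\[
p_0n\omega\ge c_T\sqrt{CK\Lambda}/2.
\]
Both $K$ and $\Lambda$ are at least $\log(mK/\delta)$, which gives the first claim. If $n\nu\le1$, then $\zeta\le2C_T\sqrt\Lambda/n$, and the display gives $\zeta\le p_0\omega/30$. If $n\nu>1$, then $p_0\ge c_Te^{-4T^2}$, while the upper bound on $\sigma_b$ gives $\zeta\le8C_T\omega/C$. Again $\zeta\le p_0\omega/30$. Finally, $p_0\le0.03$ because $T\ge40$.
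\end{proof}

\begin{lemma}\label{lem:events}
With probability at least $1-6\delta$, the following hold for every filter.
\begin{enumerate}
\item[(a)] The vectors $\bxi_1,\dots,\bxi_n$ are distinct.
\item[(b)] Each part is the signal of $(1\pm0.001)n\omega$ examples. Each class has $n((1-\alpha)/2\pm0.001\omega)$ whole examples.
\item[(c)] For $t\le T$, $\|\bN^{(t)}\|_\infty\le\zeta$, and $|\ip{\bu^{(t)}}{\bxi}|\le\zeta$ for every possible noise vector $\bxi$.
\item[(d)] The filter $\bu^{(0)}$ is blind. The labels of the whole examples on which it selects clutter have sum at most $0.001n\omega$ in absolute value.
\item[(e)] Among the parts $\bv$ of the filter's class, more than $T$ have $\ip{\bN^{(0)}}{\bv}\ge2\nu$, and at least $0.99K$ have $\ip{\bN^{(\tau)}}{\bv}\ge2\nu$ for some $\tau\le t_1$.
\item[(f)] For every part $\bv$ and every $0\le\tau\le t_1$, at least $p_0n\omega/8$ examples with signal $\bv$ have $|\ip{\bu^{(\tau)}}{\bxi_i}|\le\nu$.
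\end{enumerate}
On this event, $|\beta_i^{(t)}-1|\le0.001\omega$ for all $i$ and all $t\le T$.
\end{lemma}
\begin{proof}
Each item adds at most $\delta$ to the failure probability. Item (a) was shown above. Item (b) follows from Hoeffding's inequality, since $n\omega^2\ge C\Lambda/4$. A Gaussian union bound gives $\|\bN^{(t)}\|_\infty\le\zeta-2T/n$. Under (a), the gradients in \eqref{eq:decomp} move each noise coordinate by at most $2T/n$, which proves (c).

Blindness in (d) follows from Lemma~\ref{lem:gate}. Whether the best clutter patch beats $\pm\bxi_i$ at time $0$ depends only on $\bu^{(0)}$ and $\bxi_i$. Conditional on the initialization, the noise vectors and the example types, the labels are independent signs. Hoeffding's inequality then completes (d). The two events in (e) have probabilities at least $0.02$ and $0.995$, independently across parts. Hoeffding's inequality and $K\ge C\log(m/\delta)$ give (e).

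For (f), condition on data satisfying (a) and (b), and put $\bN^{(-1)}=0$. Let $I$ be the set of examples with signal $\bv$ and $|\ip{\bN^{(\tau-1)}}{\bxi_i}|\le\nu\sqrt T$. These inequalities hold independently with probability at least $0.68$, so $|I|\ge n\omega/4$ except with probability $e^{-n\omega/4}$. Now also condition on $\bg^{(0)},\dots,\bg^{(\tau-1)}$ for all filters. For $i\in I$, the quantity $\ip{\bu^{(\tau)}}{\bxi_i}/\nu$ is a fixed number of absolute value at most $\sqrt T+2T/(n\nu)$, plus the standard Gaussian $\ip{\bg^{(\tau)}}{\bxi_i}$. It lies in $[-1,1]$ with probability at least $p_0$, independently over $i$. By the Chernoff bound, fewer than $p_0n\omega/8$ successes have probability at most $e^{-p_0n\omega/32}$. There are at most $4mKT$ choices of filter, part and $\tau$, so Lemma~\ref{lem:scales} gives (f).

Finally, by (c), \eqref{eq:decomp} and the patch norms, every response of $\bu^{(t)}$ is at most $1.5\zeta+2.5T\le4T$ in absolute value. Thus $|f|\le2\eta T/m$, and $|\beta_i^{(t)}-1|=|\tanh(f/2)|\le\eta T/m\le0.001\omega$.
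\end{proof}

In the next two subsections we work on the event of Lemma~\ref{lem:events} and fix a filter of class $+1$. The other class is symmetric. The \textit{leader} $\bv_*^{(t)}$ is the part, of either class, with the largest response at time $t$. It is almost surely unique, and we write $M_t$ for its response. Any selected clutter patch has the form $\bv_*^{(t)}\pm\bxi/2$. Call a part \textit{regular} if it is not the leader at any time $t<T$. At most $T$ parts are not regular.

\subsection{First Stage}
Let $\gamma_k^{(t)}$ be the contribution of part examples to $\ip{\bu^{(t)}}{\bv_{1,k}}$ in \eqref{eq:decomp}. It is nondecreasing in $t$, and Lemma~\ref{lem:events} gives $0\le\gamma_k^{(t)}\le1.002\omega t$.

\begin{lemma}\label{lem:stage1}
We have $M_t\ge2\zeta$ for $1\le t\le T$, and $\sum_{k=1}^K\gamma_k^{(t)}\ge0.88K\omega t$ for $T/2\le t\le T$.
\end{lemma}
\begin{proof}
Let $\bv_{1,k}$ be regular. Whole examples can change this coordinate only by selecting $\bmu_1$, which increases it. Hence
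\[
\ip{\bu^{(t)}}{\bv_{1,k}}\ge\ip{\bN^{(t)}}{\bv_{1,k}}+\gamma_k^{(t)}.
\]
Suppose that $\ip{\bN^{(\tau)}}{\bv_{1,k}}\ge2\nu$ for some $\tau\le t_1$. By (f), at least $p_0n\omega/8$ examples select this part at time $\tau$, so $\gamma_k^{(\tau+1)}\ge p_0\omega/10\ge3\zeta$. By (c), its response is then at least $2\zeta$ for $\tau<t\le T$, and all its examples select it at those times. By (b),
\[
\gamma_k^{(t)}\ge0.998\,\omega(t-t_1-1).
\]
By (e), some regular part has $\tau=0$, which proves the first claim. Also by (e), the last display holds for at least $0.99K-T\ge0.98K$ parts. For $t\ge T/2$ we have $t-t_1-1\ge0.9t$, and $0.98\cdot0.998\cdot0.9>0.88$.
\end{proof}

\subsection{Second Stage}
Let $\phi_t=\frac1n\sum_{i:\mathbf z_i^{(t)}=\bmu_1}\beta_i^{(t)}$ and $\Phi_t=\sum_{s<t}\phi_s$. By Lemma~\ref{lem:events}, $0\le\phi_t\le0.51$.

\begin{lemma}\label{lem:stage2}
At time $T$, the following hold.
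\begin{enumerate}
\item The response to $\bmu_1$ is at least $1.6T/K$. On a whole example of class $-1$, every response is below $T/K$.
\item The response to a regular part of class $+1$ is at least $T/(9K)$. On a part example of class $-1$, every response is at most $T/(1000K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Gradients can only decrease the coordinate $\bv_{-1,0}$ and the regular parts of class $-1$. These responses are therefore at most $\zeta$. By Lemma~\ref{lem:stage1} and $K>5T$,
\begin{equation}\label{eq:wrong}
\ip{\bu^{(t)}}{\bmu_{-1}}\le1.5\zeta+\frac{5T}{4K}M_t<M_t\qquad(1\le t\le T).
\end{equation}
Since $M_t\ge2\zeta$, the best clutter patch also beats $\pm\bxi$. So for $t\ge1$, every whole example selects either a clutter patch containing the leader or, if its label is $+1$, possibly $\bmu_1$. Outside the noise coordinates, the total contribution of whole examples at step $t$ is thus
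\begin{equation}\label{eq:whole}
\phi_t\bmu_1+(e_t-\phi_t)\bv_*^{(t)},\qquad|e_t|\le0.003\omega.
\end{equation}
Here $e_t=\frac1n\sum y_i\beta_i^{(t)}$, summed over whole examples, and its bound follows from (b) and $|\beta_i^{(t)}-1|\le0.001\omega$. By (d), \eqref{eq:whole} also holds at $t=0$, with $\phi_0=0$ and the sum restricted to examples that select clutter.

Summing \eqref{eq:whole} and using $\zeta\le0.001\omega$, we obtain for $1\le t\le T$
\begin{equation}\label{eq:upper}
\max_{k\ge1}\ip{\bu^{(t)}}{\bv_{-1,k}}\le0.004\omega t,\qquad M_t\le1.01\omega t+\frac{5\Phi_t}{4K}.
\end{equation}
We have $\ip{\bv_*^{(t)}}{\bmu_1}\in\{0,5/(4K)\}$ and $\|\bmu_1\|_2^2=(16+25/16)/K$. So for $T/2\le t\le T$, Lemma~\ref{lem:stage1} gives
\begin{align}
\ip{\bu^{(t)}}{\bmu_1}&\ge-1.5\zeta+\frac5{4K}\sum_{k=1}^K\gamma_k^{(t)}+\|\bmu_1\|_2^2\Phi_t-\frac5{4K}(\Phi_t+0.003\omega t)\notag\\
&\ge1.09\omega t+\frac{16\Phi_t}K.\label{eq:lower}
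\end{align}
By \eqref{eq:upper}, this exceeds $M_t+\zeta$. Every whole example of class $+1$ therefore selects $\bmu_1$ at these times. By (b) and $\alpha\le1/2$, we get $\phi_t\ge1/5$ for $T/2\le t<T$, and hence $\Phi_T\ge T/10$.

Now \eqref{eq:lower} gives $\ip{\bu^{(T)}}{\bmu_1}\ge1.6T/K$. By \eqref{eq:wrong} and \eqref{eq:upper}, every response on a whole example of class $-1$ is at most
\[
M_T+\zeta\le\frac{1.02T}{4K}+\frac{5\cdot0.51T}{4K}<\frac TK.
\]
A regular part of class $+1$ has response at least $5\Phi_T/(4K)-\zeta\ge T/(9K)$. The last claim follows from (c), \eqref{eq:upper} and $\omega\le1/(4K)$.
\end{proof}

\subsection{Generalization Error and Privacy Guarantee}
\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Lemma~\ref{lem:stage2} holds for all filters of both classes. Its first statement shows that every whole example is classified correctly. By its second statement, a part example is classified correctly if its part is regular for at least half of the filters of its class. Each filter has at most $T$ parts that are not regular, so at most $2T$ parts of each class fail this test. Hence $\err(\bW^{(T)})\le2T\alpha/K$.

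For privacy we use three facts about R\'enyi DP (RDP) from \citet{mironov2017}. Adding $\mathcal N(0,\sigma^2\mathbf I)$ to a function of $\ell_2$ sensitivity $\Delta$ is $(\lambda,\lambda\Delta^2/(2\sigma^2))$-RDP. The second parameter adds under adaptive composition. Finally, $(\lambda,r)$-RDP implies $(r+\log(1/\delta)/(\lambda-1),\delta)$-DP. On arbitrary datasets, the clipped average in \eqref{eq:dpgd} has sensitivity at most $2\Gamma/n=4/(n\sqrt m)$. So the whole trajectory is $(\lambda,\lambda\rho)$-RDP for every $\lambda>1$. Taking $\lambda=1+\sqrt{\log(1/\delta)/\rho}$ gives \eqref{eq:eps}.
\end{proof}

\section{The Noise Level at Which Generalization Begins}
\begin{proof}[Proof of Theorem~\ref{thm:small}]
For a filter $\bw$, write $\bb^{(s)}$ for its block of the injected noise. Set
\[
\mathbf Y^{(t)}=\bw^{(0)}-\sum_{s<t}\eta_s\bb^{(s)},\qquad H_t=\frac a{nm}\sum_{s<t}\eta_s.
\]
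Each of the following events has probability at least $1-\delta$, and none depends on the weights $a_i^{(t)}$.
\begin{itemize}
\item The $\bxi_i$ are distinct.
\item For all filters and all $s<T$, the entries of $\bb^{(s)}$ on the parts and on the $\bxi_i$ have absolute value at most $\sigma_bB\le a/(6nm)$.
\item The conclusion of Lemma~\ref{lem:gate} holds for $(\bw^{(0)},\mathbf Y^{(t)})$, for all filters and all $t\le T$.
\end{itemize}
Assume all three, and that $\ip{\bw^{(0)}}{\bxi_i}\ne0$ for all filters and all $i$, which holds almost surely.

Fix a filter of class $j$. Call a training example \textit{tracked} if its label is $j$ and one of its non-whole patches contains an inactive part. These are the class $j$ whole examples and the class $j$ part examples with an inactive signal. We prove the following by induction on $t\le T$:
\begin{enumerate}
\item[(i)] $\bw^{(t)}$ is blind;
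\item[(ii)] every tracked example has $|\ip{\bw^{(t)}}{\bxi_i}|>H_t/3$ and selects no patch containing an inactive part.
\end{enumerate}
Suppose both hold before time $t$. Then the coordinates $\bv_{\pm1,0}$ have received no gradient. An inactive part $\bv$ has received gradients only from examples of class $-j$, and these decrease it. Therefore
\[
\ip{\bw^{(t)}}{\bv}\le\ip{\mathbf Y^{(t)}}{\bv}<H_t/6,
\]
and Lemma~\ref{lem:gate} gives (i).

At each time $s<t$, a tracked example selected a noise patch or a clutter patch. The coefficient of $\bxi_i$ in that patch has absolute value at least $1/2$ and the sign of $\ip{\bw^{(s)}}{\bxi_i}$. Thus
\[
|\ip{\bw^{(s+1)}}{\bxi_i}|\ge|\ip{\bw^{(s)}}{\bxi_i}|+\frac{\eta_sa_i^{(s)}}{2nm}-\frac{\eta_sa}{6nm}.
\]
Summing and using \eqref{eq:weights} gives $|\ip{\bw^{(t)}}{\bxi_i}|>H_t/3$. For an inactive part $\bv$, the patches $\bv$ and $\bv\pm\bxi_i/2$ then have response below
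\[
H_t/6+\tfrac12|\ip{\bw^{(t)}}{\bxi_i}|<|\ip{\bw^{(t)}}{\bxi_i}|,
\]
so they are not selected. With (i), this proves (ii). Lemma~\ref{lem:blind} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
Write $T=T_0$. Here $\Lambda=6\log n$, and items 1--3 of Condition~\ref{cond} hold for large $n$. If the lower bound in item 4 fails, then $\epsilon\ge\rho>2(\log n)/T$. If the upper bound fails, then $\rho=O((\log n)^7/n^2)$ and $\epsilon=O((\log n)^4/n)$. For large $C_1$, statement 1 therefore follows from Theorem~\ref{thm:dp}.

Now let $\epsilon\ge C_1\log n$. Since $\epsilon\le2\rho+2\log n$, we have $\rho\ge(C_1/2-1)\log n$. Also $B\le3\sqrt{\log n}$. For large $C_1$, it follows that $\sigma_b\le a/(6nB)$ with $a=1/(4T)$. As $\sigma_0\le1/n$, all initial outputs have absolute value at most $1$ with probability at least $1-\delta$. Then $a_i^{(0)}\ge1/4$, so \eqref{eq:weights} holds, and Theorem~\ref{thm:small} gives the error bound.

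For the last claim, let $S'$ be $S$ with its first example replaced by an independent one. Consider the event $|\ip{\bw_{y_1,1}^{(T)}}{\bxi_1}|>H_T/3$, where $y_1,\bxi_1$ come from $S$ and $H_T/3\ge2\eta T\sigma_bB$. When training on $S$, it has probability at least $1-\alpha-4\delta$, by (ii) above. The vector $\bxi_1$ occurs in $S'$ with probability at most $2n/d\le\delta$. If it does not occur, training on $S'$ leaves this coordinate distributed as $\mathcal N(0,(T+1)\eta^2\sigma_b^2)$, and the event has probability at most $2e^{-B^2}\le\delta$. Averaging the $(\log n,\delta)$-DP inequality over $(S,S')$ would give $1-\alpha-4\delta\le2n\delta+\delta$, which is false for large $n$.
\end{proof}

\section{Tuned GD on the Task of Shi et al.}
\begin{proof}[Proof of Proposition~\ref{prop:shi}]
The following hold together with probability at least $1-4\delta$.
\begin{itemize}
\item Each class has at least $n/4$ examples, by Hoeffding's inequality.
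\item For each $j$, at least $m/10$ filters have $\ip{\bw_{j,r}^{(0)}}{j\bmu}\ge\kappa$, since each does so independently with probability above $0.15$.
\item The matrix $[\bxi_1,\dots,\bxi_n]$ has operator norm at most $\sigma_p(\sqrt d+\sqrt n+\sqrt{2\log(1/\delta)})\le2\sigma_p\sqrt d$, by the standard bound for Gaussian matrices.
\item All initial responses on $S$ are at most $1/2$ in absolute value. Given data satisfying the previous item, they are Gaussian with standard deviation at most $2/(\sqrt Cm)$, so a union bound applies.
\end{itemize}
Hence all initial loss derivatives satisfy $|\ell_i'|\in[1/4,1]$. The step is $\bW^{(1)}=\bW^{(0)}+\eta\mathbf V$, where
\[
\mathbf V_{j,r}=\frac1{nm}\sum_{i=1}^n|\ell_i'|\Big[\sigma'(\ip{\bw_{j,r}^{(0)}}{y_i\bmu})\,j\bmu+\sigma'(\ip{\bw_{j,r}^{(0)}}{\bxi_i})\,jy_i\bxi_i\Big].
\]
For every filter, $\ip{\mathbf V_{j,r}}{j\bmu}\ge0$. For at least $m/10$ filters of each class, this quantity is at least $\|\bmu\|_2^2/(16m)$. The component of $\mathbf V_{j,r}$ orthogonal to $\bmu$ has norm at most $2\sigma_p\sqrt d/(m\sqrt n)$. Since $|\sigma(z)-z_+|\le\kappa$, every test example satisfies
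\[
\lim_{\eta\to\infty}\frac{yf(\bW^{(1)},\bx)}\eta\ge\frac{\|\bmu\|_2^2}{160m}-\max_r\ip{\mathbf V_{-y,r}}{\bxi}_+.
\]
By a Gaussian tail bound, the right side is positive except with probability $m\exp(-nd\,\snr^4/204800)$. The hypotheses give $nd\,\snr^4\ge C^5m^4n$, so this probability is strictly below $e^{-n}$. By Fatou's lemma, the test error is below $e^{-n}$ for all sufficiently large $\eta$.
\end{proof}

\end{document}
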